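# Block Gibbs sampling for Bayesian random effects models with improper priors: The exact convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The block Gibbs sampler for the Bayesian one-way random effects model is known to be geometrically ergodic under mild conditions, but the existing theorems do not identify its rate of convergence. We find this rate in closed form for a large class of designs. Suppose that the standard diffuse prior is used and that there are $q\ge4$ groups with a common size of at least 13. Then, for every data set with a positive error sum of squares, the geometric rate in both total variation and $L_2$ is exactly
$$\frac{\Gamma(q/2-1/4)^2}{\Gamma(q/2)\,\Gamma(q/2-1/2)},$$
which is about $1-1/(8q)$. It depends on neither the observations nor the group size. For an arbitrary design with $q\ge3$ groups and at least $q+2$ observations, the same number is the top of the essential spectrum, and hence a lower bound on the rate. A corresponding lower bound holds for every power prior that yields a proper posterior.

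*Key words and phrases.* Convergence rate, Essential spectrum, Geometric ergodicity, One-way model, Spectral gap, Stochastic monotonicity

## 1 Introduction

In the one-way random effects model, the observations are
$$Y_{ij}=\theta_i+\varepsilon_{ij},\qquad i=1,\dots,q,\quad j=1,\dots,m_i,$$
where the $\theta_i$ are iid $\mathrm N(\mu,\sigma_\theta^2)$ and, independently, the $\varepsilon_{ij}$ are iid $\mathrm N(0,\sigma_e^2)$. We adopt the improper prior
$$\pi_{a,b}(\mu,\sigma_\theta^2,\sigma_e^2)=(\sigma_\theta^2)^{-(a+1)}(\sigma_e^2)^{-(b+1)}.$$
The choice $(a,b)=(-\frac12,0)$ is the *standard diffuse prior* (van Dyk and Meng, 2001; Gelman, 2006). Let $M=\sum_i m_i$. We assume throughout that $\mathrm{SSE}=\sum_{i,j}(y_{ij}-\bar y_i)^2$ is positive. The posterior $\pi$ is then proper if and only if (Hobert and Casella, 1996)
$$a<0,\qquad q+2a>1,\qquad M+2a+2b>1. \tag{1}$$

Put $\sigma^2=(\sigma_\theta^2,\sigma_e^2)$ and $\xi=(\mu,\theta)$. The block Gibbs sampler draws $\sigma_{n+1}^2$ from $\pi(\cdot\mid\xi_n)$ and then $\xi_{n+1}$ from $\pi(\cdot\mid\sigma_{n+1}^2)$. The first draw is undefined on the null set $\{\theta_1=\dots=\theta_q=\mu\}$, which we remove from the state space. The chain is *geometrically ergodic* if there are $r<1$ and a finite function $C$ such that
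$$\big\|\Pr\{(\sigma_n^2,\xi_n)\in\cdot\mid\xi_0\}-\pi\big\|_{\rm TV}\le C(\xi_0)\,r^n\quad\text{for all }\xi_0\text{ and all }n\ge1. \tag{2}$$
The *convergence rate*, $r_*$, is the infimum of the numbers $r$ for which a bound of this form holds.

The main theorem of Tan and Hobert (2009, Proposition 2) states that $r_*<1$ when the posterior is proper, $M+2b\ge q+3$, and the group sizes satisfy a further inequality. This justifies the usual asymptotic standard errors. It does not say how quickly the starting value is forgotten, or how many iterations are worth one independent draw. The value of $r_*$ bears on both questions.

In this paper we compute $r_*$. Define
$$\rho(q,a)=\frac{\Gamma\big(\frac{q+a}{2}\big)^2}{\Gamma\big(\frac q2\big)\Gamma\big(\frac q2+a\big)}\qquad\text{and}\qquad \rho_q=\rho\big(q,-\tfrac12\big).$$
It is shown in Appendix B.1 that, for $q\geq 3$,
$$\frac1{8q-7}\le1-\rho_q\le\frac1{8q-12}. \tag{3}$$
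Our results are Propositions 1 and 3. For the standard diffuse prior they give the following.

**Corollary 1.** *Suppose that the standard diffuse prior is used and that* $\mathrm{SSE}>0$.

1. *If $q\ge4$ and $m_1=\dots=m_q\ge13$, then $r_*=\rho_q$, and (2) holds with $r=\rho_q$.*
2. *If $q\ge3$, then $r_*\ge\rho_q$ for all group sizes. If also $M\ge q+2$, then $\rho_q$ is the top of the essential spectrum of the $\sigma^2$-chain. In that case, either $r_*=\rho_q$, or $r_*$ is an isolated eigenvalue in $(\rho_q,1)$.*

So in the designs of part 1, the rate is the same whether the data suggest that $\sigma^2_\theta$ is negligible or very large. We do not prove that $r_*=\rho_q$ for unbalanced designs, for $q=3$, or for groups of fewer than 13 observations.

The closest earlier work is that of Román and Hobert (2012). They weakened the conditions of Tan and Hobert and extended the result to general linear mixed models. Under the standard diffuse prior they obtained $r_*<1$ when $q\ge3$ and $M\ge q+2$. Their drift function contains a term $(\sigma_\theta^2)^{-c}$, and we borrow this term. With $c=-a/2$, the gamma ratio that accompanies it in their drift inequality is $\rho(q,a)$. However, a drift constant is in general neither an upper nor a lower bound on $r_*$, and their theorem is qualitative. So are the recent extensions to scale mixtures by de la Cruz and Humeniy (2026). For proper priors, quantitative upper bounds were developed by Rosenthal (1995), Jones and Hobert (2004) and Davis and Hobert (2020), among others. Exact rates are known for Gaussian targets (Roberts and Sahu, 1997), which cover the case of known variances, and for certain conjugate families (Diaconis, Khare and Saloff-Coste, 2008). We know of no earlier exact rate for this sampler with unknown variances.

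The rest of the paper is arranged as follows. Section 2 describes the sampler and studies its essential spectrum for arbitrary designs. Section 3 establishes the exact rate for balanced designs. Numerical values and consequences for Monte Carlo error appear in Section 4, and Section 5 is a short discussion. Appendix A collects background results, and Appendix B contains the technical estimates.

## 2 The Spectrum of the Block Gibbs Sampler

### 2.1 The block Gibbs sampler and the marginal chains

Assume (1), and let
$$\alpha=\frac q2+a,\qquad \beta=\frac M2+b,\qquad w=\sum_i(\theta_i-\mu)^2,\qquad H=\frac12\sum_{i,j}(y_{ij}-\theta_i)^2 .$$
Write $\lambda=1/\sigma_\theta^2$ and $\tau=1/\sigma_e^2$. The symbol $G_k$ denotes a gamma variable with shape $k$ and scale 1, independent of all other variables in the expression where it appears. Given $\xi$, the variances are drawn as
$$\sigma_\theta^2=\frac{w}{2G_\alpha},\qquad \sigma_e^2=\frac H{G_\beta}. \tag{4}$$
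The marginal posterior density of $\xi$ is proportional to $w^{-\alpha}H^{-\beta}$.

Given $\sigma^2$, the vector $\xi$ is normal. Its mean is bounded as a function of $\sigma^2$, because each coordinate is a convex combination of the $\bar y_i$ (Tan and Hobert, 2009). The precision matrix of $\theta$ is at least $\tau\,\mathrm{diag}(m_i)$. The precision matrix of $u=\theta-\mu\mathbf 1$ is $\lambda I+\tau A_0$, where $A_0=\mathrm{diag}(m_i)-(m_im_j/M)_{i,j}$ is nonnegative definite of rank $q-1$.

For square integrable $f=f(\sigma^2)$, put $Sf=\mathrm E(f\mid\xi)$. The Markov operators of the $\sigma^2$-chain and the $\xi$-chain are $K=S^*S$ and $SS^*$. Both are self-adjoint and nonnegative, and they have the same norm on functions of mean zero (Liu, Wong and Kong, 1994). This norm is the $L_2$ convergence rate,
$$\|K\|_0=\sup_f\frac{\mathrm{Var}\,\mathrm E(f\mid\xi)}{\mathrm{Var}f}=1-\inf_f\frac{\mathrm E\,\mathrm{Var}(f\mid\xi)}{\mathrm{Var}f}. \tag{5}$$
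The next lemma is a version of a standard fact about reversible chains (Roberts and Tweedie, 2001).

**Lemma 1.** *We have $r_*=\|K\|_0$, and the bound in (2) holds with $r=\|K\|_0$.*

*Proof.* The density of $\sigma_1^2$ with respect to its posterior law is $\pi(\xi_0\mid\sigma^2)/\pi(\xi_0)$. Its second moment under $\pi$ is $\mathrm E\{\pi(\xi_0\mid\sigma^2)\mid\xi_0\}/\pi(\xi_0)$. This is finite, because $\pi(\xi_0\mid\sigma^2)$ is at most a constant times $(\lambda+\tau)^{(q+1)/2}$. The distance in (2) equals the corresponding distance for $\sigma_n^2$ alone, so it is $O(\|K\|_0^{n-1})$.

Conversely, suppose that the bound in (2) holds for some $r$. We may take $C$ to be measurable. If $F(\xi)$ is bounded and vanishes outside a set $\{C\le k\}$, then $\mathrm{Cov}(F,(SS^*)^nF)=O(r^n)$. Such functions are dense in $L_2$, so $\|K\|_0\le r$ by Lemma 4 in Appendix A. $\square$

### 2.2 The essential spectrum

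Let $r_{\rm ess}$ be the top of the essential spectrum of $K$. Any point of the spectrum above $r_{\rm ess}$ is an isolated eigenvalue of finite multiplicity, and $r_{\rm ess}\le r_*$. For $0<\gamma<k'$, put
$$\vartheta_\gamma(k,k')=\mathrm E\Big(\frac{G_k}{G_{k'}}\Big)^\gamma=\frac{\Gamma(k+\gamma)\Gamma(k'-\gamma)}{\Gamma(k)\Gamma(k')}.$$
By strict log-convexity in $\gamma$, this is less than 1 when $0<\gamma<k'-k$. Note that $\rho(q,a)=\vartheta_{-a/2}(\alpha,q/2)<1$.

**Proposition 1.** *Assume (1) and* $\mathrm{SSE}>0$, *and let the group sizes be arbitrary.*

1. *We have $r_*\ge r_{\rm ess}\ge\rho(q,a)$.*
2. *If $M+2b>q$, then $r_*<1$, and for every $0<\gamma<\min\{\alpha-\frac12,\beta-\frac q2\}$,*
$$r_{\rm ess}\le\bar\rho:=\max\big\{\rho(q,a),\ \vartheta_\gamma(\tfrac12,\alpha),\ \vartheta_\gamma(\tfrac q2,\beta)\big\}.$$
3. *If $a=-\frac12$ and $M+2b\ge q+2$, then $r_{\rm ess}=\rho_q$.*

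*Proof.* *Part 1.* Integrate out $\mu$ with $u$ held fixed. The posterior density of $u$ is then proportional to $|u|^{-2\alpha}(\min_\mu H)^{1/2-\beta}$. The second factor is continuous, positive and bounded, since $\beta>\frac12$ and $H\ge\mathrm{SSE}/2$. Hence $\omega=\log(w/2)$ has a density of the form $e^{-a\omega}k(\omega)$, where $k$ is bounded and has a limit $k_0>0$ at $-\infty$.

Let $I_n=(-2n,-n)$ and $f_n=(\sigma_\theta^2)^{a/2}\,1\{\log\sigma_\theta^2\in I_n\}$. If $G$ and $G'$ are independent copies of $G_\alpha$, then (4) gives
$$\|f_n\|^2=\mathrm E\Big[G^{-a}\int_{I_n+\log G}k\Big],\qquad \langle f_n,Kf_n\rangle=\mathrm E\Big[(GG')^{-a/2}\int_{(I_n+\log G)\cap(I_n+\log G')}k\Big].$$
Divide both by $n$ and apply dominated convergence. We obtain
$$\frac{\langle f_n,Kf_n\rangle}{\|f_n\|^2}\to\frac{(\mathrm EG^{-a/2})^2}{\mathrm EG^{-a}}=\rho(q,a).$$
The supports of the $f_n$ have probabilities tending to zero, so $f_n/\|f_n\|\to0$ weakly. Therefore $r_{\rm ess}\ge\rho(q,a)$.

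*Part 2.* Put $c=-a/2$ and fix $\epsilon>0$. Below, $C$ denotes a constant that is free of $\sigma^2$.

The conditional covariance of $u$ is at least $(\lambda+C\tau)^{-1}I$. By Anderson's inequality (Appendix A),
$$\mathrm E(w^{-c}\mid\sigma^2)\le(\lambda+C\tau)^c\,\mathrm E(2G_{q/2})^{-c}.$$
The description of the conditional distribution in Section 2.1 also gives the stochastic upper bounds
$$\sqrt w\le\sigma_\theta\sqrt{2G_{1/2}}+C\sigma_e\sqrt{G_{q/2}}+C,\qquad \sqrt H\le\sigma_e\sqrt{G_{q/2}}+C.$$
For any fixed $k>0$ and all $v,v'\ge0$, we have $(v+v')^k\le(1+\epsilon)v^k+Cv'^k$. Combining these facts with (4) and $H\ge\mathrm{SSE}/2$ yields
$$\begin{aligned}K\lambda^c&\le(\bar\rho+\epsilon)\lambda^c+C\tau^c,& K\tau^c&\le C,\\ K\lambda^{-\gamma}&\le(\bar\rho+\epsilon)\lambda^{-\gamma}+C\tau^{-\gamma}+C,\qquad& K\tau^{-\gamma}&\le(\bar\rho+\epsilon)\tau^{-\gamma}+C.\end{aligned}$$
So, for large enough $C_1$, the function $U=\lambda^c+\lambda^{-\gamma}+C_1(\tau^c+\tau^{-\gamma})$ satisfies $KU\le(\bar\rho+2\epsilon)U+C$. Consequently $KU\le(\bar\rho+3\epsilon)U$ outside some compact set $\mathcal C\subset(0,\infty)^2$.

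Reversibility and the inequality $2ff'\le f^2U'/U+f'^2U/U'$ imply that $\langle f,Kf\rangle\le\mathrm E(f^2KU/U)$. Hence $\|1_{\mathcal C^c}K1_{\mathcal C^c}\|\le\bar\rho+3\epsilon$.

The operator $S1_{\mathcal C}$ has kernel $\pi(\xi\mid\sigma^2)/\pi(\xi)$, $\sigma^2\in\mathcal C$. This kernel is bounded, since the numerator has uniformly Gaussian tails and $1/\pi(\xi)$ grows polynomially. So $S1_{\mathcal C}$ is compact, and $K$ differs from $1_{\mathcal C^c}K1_{\mathcal C^c}$ by a compact operator. Thus $r_{\rm ess}\le\bar\rho<1$. The eigenvalue 1 is simple because $K$ has a positive transition density, so $r_*<1$.

*Part 3.* Here $q\ge3$, and we may take $\gamma=\frac14$. Both $\vartheta_{1/4}(\frac12,\alpha)$ and $\vartheta_{1/4}(\frac q2,\beta)$ decrease in their second argument. By (3),
$$\vartheta_{1/4}(\tfrac12,\alpha)\le\Gamma(\tfrac34)^2/\sqrt\pi<0.85<\rho_q.$$
By Gauss's formula (Appendix A),
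$$1/\vartheta_{1/4}(\tfrac q2,\tfrac q2+1)={}_2F_1(-\tfrac14,-\tfrac34;\tfrac q2;1)\ge1+\tfrac3{8q}.$$
So $\vartheta_{1/4}(\frac q2,\beta)\le1-3/(8q+3)<\rho_q$, again by (3). Hence $\bar\rho=\rho_q$. $\square$

To obtain the exact rate, it remains to exclude eigenvalues in $(\rho_q,1)$. This requires control of the chain on the whole state space, with no loss in the constant.

## 3 The Exact Convergence Rate

In this section $a=-\frac12$, $q\ge4$ and $m_i\equiv m$. Put
$$p=\frac{q-1}2=\alpha,\qquad \rho=\rho_q,\qquad \delta=1-\rho .$$
We first hold $\sigma_e^2$ fixed and prove a sharp Poincaré inequality with a remainder term. The remainder is then used to absorb the variation in $\sigma_e^2$.

### 3.1 The chain with $\sigma_e^2$ held fixed

Define
$$x=m\tau\sigma_\theta^2,\qquad z=\frac x{1+x},\qquad \bar z=1-z,\qquad s=\frac{m\tau}2\sum_i(\bar y_i-\bar y)^2 .$$
After $\xi$ is integrated out, the likelihood is proportional to
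$$\tau^{(M-1)/2}e^{-\tau\,\mathrm{SSE}/2}\,\ell(x),\qquad\text{where }\ \ell(x)=(1+x)^{-p}e^{-s/(1+x)}. \tag{6}$$
Given $\tau$, the posterior density of $x$ is therefore proportional to $x^{-1/2}\ell(x)$. In this subsection, all moments refer to that density unless stated otherwise.

Let $K_s$ be the operator of the chain that alternates between $\xi$ and $\sigma_\theta^2$ with $\tau$ fixed. It is self-adjoint and nonnegative. By (4), it moves $x$ to $xT/G_p$, where $T=w/(2\sigma_\theta^2)$. The laws of $w$ given $\sigma^2$ form an exponential family with natural parameter $-1/(2\sigma_\theta^2)$, so they increase stochastically with $x$. Hence $K_s$ preserves the class of bounded nondecreasing functions.

Write $D=x\,\mathrm d/\mathrm dx=z\bar z\,\mathrm d/\mathrm dz$, and set
$$X=-D\log\ell=z(p-s\bar z),\qquad \eta=1-\frac Xp,\qquad d=(s-p)_+,\qquad x_1=\frac dp .$$
Then $X\le0$ on $(0,x_1]$ and $0<X<p$ on $(x_1,\infty)$. Also $\eta=\bar z(1+sz/p)\ge\bar z$. Differentiation gives
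$$DX=X(1-X/p)+(sz\bar z)^2/p. \tag{7}$$
In particular, $X$ increases on $(x_1,\infty)$.

Multiplying the joint density by $e^{-vT}$ amounts, up to a constant factor, to replacing $\sigma_\theta^2$ by $\sigma_\theta^2/(1+v)$. Thus
$$\mathrm E(e^{-vT}\mid x)=(1+v)^{-q/2}R_v(x),\qquad R_v(x)=\frac{\ell(x/(1+v))}{\ell(x)}, \tag{8}$$
and $\mathrm E(T\mid x)=q/2-X$. Define the functions $A$ and $B$ by
$$K_sx^{-1/4}=(\rho+A)\,x^{-1/4},\qquad K_sx^{1/4}=(\rho+B)\,x^{1/4}.$$
Now use the representations
$$T^{-1/4}\propto\int_0^\infty e^{-vT}v^{-3/4}\,\mathrm dv,\qquad T^{1/4}\propto\int_0^\infty(1-e^{-vT})v^{-5/4}\,\mathrm dv,$$
and note that $R_v\equiv1$ would correspond to $T=G_{q/2}$. By (8),
$$A=\int(R_v-1)\,\omega_1(\mathrm dv),\qquad B=B_0-\int(R_v-1)\,\omega_2(\mathrm dv). \tag{9}$$
Here $\omega_1$ and $\omega_2$ have densities that are positive multiples of $v^{-3/4}(1+v)^{-q/2}$ and $v^{-5/4}(1+v)^{-q/2}$, and
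$$B_0=\kappa-\rho>0,\qquad \kappa=\frac{\Gamma(p-\frac14)\Gamma(p+\frac34)}{\Gamma(p)\Gamma(p+\frac12)}.$$

**Lemma 2.** *On $(0,x_1]$, we have $A\le0$ and $B\ge B_0$. On $(x_1,\infty)$, we have*
$$DA\ge\eta A,\qquad DB\le-\eta(B_0-B),\qquad \eta B_0-\tfrac12B\ge\tfrac12\delta\,\chi(X), \tag{10}$$
*where $\chi(X)=\max\{1,\frac58+\frac X2\}$.*

*Proof.* Put $x'=x/(1+v)$. Then
$$\log R_v=\int_{x'}^xX(t)\,\frac{\mathrm dt}t,\qquad D\log R_v=X(x)-X(x').$$
If $x\le x_1$, then $R_v\le1$, and the first assertion follows from (9).

Let $x>x_1$. By (7) and the monotonicity of $X$ on $(x_1,\infty)$,
$$X(x)-X(x')\ge\int_{x'\vee x_1}^xDX(t)\,\frac{\mathrm dt}t\ge\eta(x)\int_{x'\vee x_1}^xX(t)\,\frac{\mathrm dt}t\ge\eta(x)\log R_v.$$
Therefore $DR_v\ge\eta R_v\log R_v\ge\eta(R_v-1)$. Both $R_v-1$ and $DR_v$ are $O(v\wedge1)$, locally uniformly in $x$. So we may differentiate under the integrals in (9), which gives the first two inequalities in (10). The third is proved in Appendix B.2. $\square$

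The dependence between the two variances will enter through the function
$$W=\bar z(s\bar z-p).$$
Since $W$ need not be monotone, we also introduce
$$V(z)=\int_0^z\max\{p,\ 2s(1-t)-p\}\,\mathrm dt .$$
The functions $V+W$ and $V-W$ are nondecreasing. Also, $V$ is concave in $z$ with $V(0)=0$, so
$$DV\le\bar zV\le\eta V. \tag{11}$$

For $0<t<p$, let $\mathrm E_t$ denote expectation under the density proportional to $x^{t-1}\ell(x)$, so that $\mathrm E=\mathrm E_{1/2}$. Put $N_t=\mathrm E_tV$. Let $n_t$ be the positive solution of $n_t(n_t-d)=pt$, and put $c_1=\frac12p^{1/4}n_{3/4}^{3/4}$. The following estimates are established in Appendix B.3.

**Lemma 3.** *For every $s\ge0$:*

1. $V\le2c_1x^{1/4}\chi(X)$ *on* $(x_1,\infty)$;
2. $\Lambda(s):=c_1\mathrm E(x^{1/4})(N_{3/4}-N_{1/4})+N_{1/2}(N_{1/2}-N_{1/4})\le4.975q-1.175$;
3. $\Upsilon(s):=1+s^2\,\mathrm{Var}(z)\le1.18q$.

Monotone test functions are a familiar tool for bounding the rates of one-dimensional chains and diffusions (Lund and Tweedie, 1996; Chen and Wang, 1997). We use that idea with a test function that gives both the sharp constant and a remainder.

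**Proposition 2.** *For every $s\ge0$ and every square integrable $f(x)$, the quantity $Q(f)=\rho\,\mathrm{Var}f-\mathrm{Cov}(f,K_sf)$ is nonnegative, and*
$$\delta\,\mathrm{Cov}(f,W)^2\le\Lambda(s)\,Q(f). \tag{12}$$

*Proof.* Let $g=c_1x^{1/4}-c_2x^{-1/4}$, where $c_2>0$ is determined by
$$c_2\mathrm Ex^{-1/4}=c_1\mathrm Ex^{1/4}+N_{1/2}.$$
The function $g$ is increasing and integrable, with $\mathrm Eg=-\mathrm EV$. We have
$$\mathrm{Cov}(V,x^{1/4})=(N_{3/4}-N_{1/2})\,\mathrm Ex^{1/4},\qquad \mathrm{Cov}(V,x^{-1/4})=(N_{1/4}-N_{1/2})\,\mathrm Ex^{-1/4},$$
and so $\mathrm{Cov}(V,g)=\Lambda(s)$. Define
$$\psi=\rho g-K_sg-\delta V=c_2x^{-1/4}A-c_1x^{1/4}B-\delta V.$$
Then $\mathrm E\psi=0$.

By Lemma 2, $\psi<0$ on $(0,x_1]$. On $(x_1,\infty)$, inequalities (10) and (11) and part 1 of Lemma 3 give
$$D\psi-(\eta-\tfrac14)\psi\ \ge\ c_1x^{1/4}\big(\eta B_0-\tfrac12B\big)-\tfrac14\delta V\ \ge\ 0.$$
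Thus, on this interval, $\psi$ times a positive integrating factor is nondecreasing. It follows that there is an $x_0$ such that $\psi\le0$ to the left of $x_0$ and $\psi\ge0$ to its right.

If $f$ is bounded and nondecreasing, then $\mathrm E(f\psi)=\mathrm E[\{f-f(x_0)\}\psi]\ge0$. By reversibility, this says that
$$\delta\,\mathrm{Cov}(f,V)\le\rho\,\mathrm{Cov}(f,g)-\mathrm{Cov}(K_sf,g).$$
Apply this inequality to $K_s^nf$, divide by $\rho^{n+1}$, and sum over $n$. The right side telescopes. Since nondecreasing functions have nonnegative covariance, we get
$$\delta\sum_{n\ge0}\rho^{-n-1}\mathrm{Cov}(K_s^nf,V)\le\mathrm{Cov}(f,g)<\infty. \tag{13}$$

Suppose that $f$ is a nondecreasing Lipschitz function of $z$. Since $V'\ge p$, the function $CV-f$ is nondecreasing for some constant $C$. Hence
$$0\le\mathrm{Cov}(K_s^nf,f)\le C\,\mathrm{Cov}(K_s^nf,V)=O(\rho^n).$$
These functions span a dense subspace of $L_2$, so $\|K_s\|_0\le\rho$ by Lemma 4. That is, $Q\ge0$.

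Finally, $\mathrm{Cov}(K_s^n(V+W),V-W)\ge0$, and so $\mathrm{Cov}(K_s^nW,W)\le\mathrm{Cov}(K_s^nV,V)$. Let $f_0$ and $W_0$ be the centered versions of $f$ and $W$. For $\epsilon>0$, the Cauchy–Schwarz inequality and (13) with $f=V$ give
$$\mathrm{Cov}(f,W)^2\le\langle f_0,(\rho+\epsilon-K_s)f_0\rangle\,\langle W_0,(\rho+\epsilon-K_s)^{-1}W_0\rangle\le\{Q(f)+\epsilon\mathrm{Var}f\}\,\frac{\Lambda(s)}\delta .$$
Letting $\epsilon\to0$ proves (12). $\square$

### 3.2 The chain with both variances unknown

We now return to the full posterior. The argument conditions on $\tau$ and treats the conditional and marginal variances separately, in the spirit of the two-scale method of Grunewald, Otto, Villani and Westdickenberg (2009). It needs two identities.

The joint density of $(\xi,\tau)$ is proportional to $w^{-p}\tau^{\beta-1}e^{-\tau H}$. Hence $\pi(\tau)\propto\tau^{\beta-1}L(\tau)$, where $L(\tau)=\int w^{-p}e^{-\tau H}\,\mathrm d\xi$. By (6),
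$$L(\tau)\propto\tau^{-1}e^{-\tau\,\mathrm{SSE}/2}\int_0^\infty x^{-1/2}(1+x)^{-p}e^{-s\bar z}\,\mathrm dx .$$
Since $s$ is proportional to $\tau$, two differentiations give
$$\tau^2\mathrm{Var}(H\mid\tau)=\Upsilon(s),\qquad -\tau^2\{\log\pi(\tau)\}''=\beta-1-\Upsilon(s). \tag{14}$$
Next, differentiate the logarithm of (6) in $\tau$ with $\sigma_\theta^2$ fixed. This gives
$$\mathrm E(\tau H\mid\sigma^2)=\tfrac12+\tfrac12\tau\,\mathrm{SSE}+pz+s\bar z^2=\tfrac12+\tfrac12\tau\,\mathrm{SSE}+p+W. \tag{15}$$

We can now prove the main result.

**Proposition 3.** *Suppose that $a=-\frac12$, the design is balanced, $q\ge4$, $M+2b\ge13q$ and* $\mathrm{SSE}>0$. *Then*
$$r_*=\|K\|_0=\frac{\Gamma(q/2-1/4)^2}{\Gamma(q/2)\,\Gamma(q/2-1/2)},$$
*and (2) holds with this value of $r$.*

*Proof.* The posterior is proper by (1). In view of Lemma 1, Proposition 1 and (5), it suffices to show that $\mathrm E\,\mathrm{Var}(f\mid\xi)\ge\delta\,\mathrm{Var}f$ for bounded $f(\sigma^2)$.

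We have $\beta\ge6.5q$, and $\rho\ge0.95$ by (3). Lemma 3 therefore gives
$$\Lambda(s)+\Upsilon(s)\le6.155q-1.175<\rho(\beta-1)\quad\text{for all }s\ge0. \tag{16}$$

Define
$$\varphi=\mathrm E(f\mid\xi,\tau),\qquad F=\mathrm E(f\mid\xi),\qquad h_1(\tau)=\mathrm E(F\mid\tau),\qquad h_2(\tau)=\mathrm E(\varphi-F\mid\tau).$$
Then $\mathrm E(f\mid\tau)=h_1+h_2$. Also define
$$Q_1(\tau)=\mathrm E\{\mathrm{Var}(f\mid\xi,\tau)\mid\tau\}-\delta\,\mathrm{Var}(f\mid\tau),\qquad Q_2(\tau)=\mathrm{Var}(\varphi-F\mid\tau).$$
Observe that $Q_1(\tau)$ is the quantity $Q$ of Proposition 2, applied to $f$ with $\tau$ fixed. Decomposing both variances by conditioning on $\tau$, we find that
$$\mathrm E\,\mathrm{Var}(f\mid\xi)-\delta\,\mathrm{Var}f=\mathrm E(Q_1+Q_2)+\mathrm Eh_2^2-\delta\,\mathrm{Var}(h_1+h_2).$$
Since $\rho+\delta=1$, we have $\mathrm{Var}(h_1+h_2)\le\rho^{-1}\mathrm{Var}h_1+\delta^{-1}\mathrm Eh_2^2$. So it is enough to prove that
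$$\frac\delta\rho\,\mathrm{Var}h_1\le\mathrm E(Q_1+Q_2). \tag{17}$$

The laws of $\xi$ given $\tau$ form an exponential family with statistic $-H$. Hence
$$h_1'=-\mathrm{Cov}(F,H\mid\tau)=-\mathrm{Cov}(\varphi,H\mid\tau)+\mathrm{Cov}(\varphi-F,H\mid\tau).$$
By (15),
$$\tau\,\mathrm{Cov}(\varphi,H\mid\tau)=\tau\,\mathrm{Cov}(f,H\mid\tau)=\mathrm{Cov}(f,W\mid\tau).$$
Thus (12), (14) and the Cauchy–Schwarz inequality give
$$(\tau h_1')^2\le\Big(\sqrt{\Lambda Q_1/\delta}+\sqrt{\Upsilon Q_2}\Big)^2\le\Big(\frac\Lambda\delta+\Upsilon\Big)(Q_1+Q_2).$$
By (14) and (16), $\pi(\tau)$ is strictly log-concave. The Brascamp–Lieb inequality (Appendix A) now yields
$$\frac\delta\rho\,\mathrm{Var}h_1\le\mathrm E\Big[\frac{\Lambda+\delta\Upsilon}{\rho(\beta-1-\Upsilon)}\,(Q_1+Q_2)\Big].$$
The fraction is at most 1 precisely when $\Lambda+\Upsilon\le\rho(\beta-1)$, and this holds by (16). So (17) holds. $\square$

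Corollary 1 follows from Propositions 1 and 3 on setting $b=0$.

## 4 An example: Rates and Monte Carlo error

Table 1 lists some values of $\rho_q$.

| $q$ | 4 | 5 | 7 | 13 |
|---|---|---|---|---|
| $\rho_q$ | 0.9531 | 0.9657 | 0.9777 | 0.9892 |

Table 1: The convergence rate under the standard diffuse prior, for balanced designs with $m\ge13$.

Knowing the rate gives a bound on Monte Carlo error before any simulation is run. Under the conditions of Proposition 3, let $g(\sigma^2,\xi)$ be square integrable, and let $\bar g_N$ be its average over $N$ iterations of the stationary chain. The lag-$n$ autocovariance of $g$ is at most $\rho_q^{\,n-1}\mathrm{Var}_\pi g$ in absolute value. By (3),
$$N\,\mathrm{Var}(\bar g_N)\le\Big(1+\frac2{1-\rho_q}\Big)\mathrm{Var}_\pi g\le(16q-13)\,\mathrm{Var}_\pi g .$$
So $16q$ iterations are worth at least one independent draw, whatever the data and the estimand. This is nearly sharp. By the spectral theorem, the supremum of $\lim_N N\mathrm{Var}(\bar g_N)/\mathrm{Var}_\pi g$ over functions of $\sigma^2$ is $(1+\rho_q)/(1-\rho_q)$, which is at least $16q-25$.

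The styrene exposure data analyzed by Tan and Hobert (2009) have $q=13$ and $m=3$. Proposition 1 shows that $r_*\ge r_{\rm ess}\approx0.9892$ for these data. Proposition 3 does not apply, because the groups are too small. With 13 or more measurements on each worker, the rate would be exactly $\rho_{13}$.

## 5 Discussion

The proof of Proposition 1 shows where the rate comes from. Near $\sigma_\theta^2=0$, the sequence $\log\sigma_\theta^2$ behaves like a random walk with increments $\log(G_{q/2}/G_\alpha)$. The number $\rho(q,a)$ is the minimum of the moment generating function of these increments. Informative data make this region improbable but do not change the walk. Proposition 3 shows that, in the designs it covers, no other feature of the posterior produces a slower mode.

Balance enters through the form of the likelihood (6). The group size enters only through (16), and Proposition 2 holds for every $m$. In fact, for balanced designs with $a=-\frac12$ and $q\ge4$, the proof gives $r_*=\rho_q$ whenever
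$$\sup_{s\ge0}\{\Lambda(s)+\Upsilon(s)\}\le\rho_q(\beta-1).$$
The left side depends only on $q$, and our estimates of it are not sharp. We expect that the threshold 13 can be lowered, but we have not proved this.

# APPENDICES

## A Background Results

**Lemma 4.** *Let $P$ be a self-adjoint, nonnegative Markov operator on $L_2(\pi)$. Suppose that $\mathrm{Cov}(f,P^nf)=O(r^n)$ for each $f$ in a set whose linear span is dense. Then $\|P\|_0\le r$.*

*Proof.* The covariance is the $n$th moment of the spectral measure of $f-\mathrm Ef$, so that measure is carried by $[0,r]$. Hence $f-\mathrm Ef$ lies in the spectral subspace of $[0,r]$. This subspace is closed and linear, so it contains every function of mean zero. $\square$

We also use the following classical results.

- *Anderson (1955).* If $Z$ is a centered normal vector and $v$ is a fixed vector, then $|Z+v|$ is stochastically at least as large as $|Z|$.
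- *Brascamp and Lieb (1976).* If $e^{-U}$ is a probability density on an open interval, with $U$ twice continuously differentiable and $U''>0$, then $\mathrm{Var}\,h\le\mathrm E(h'^2/U'')$ for bounded, continuously differentiable $h$.
- *Gauss's formula.* For $k>0$ and $v,v'\geq0$,
$${}_2F_1(-v,-v';k;1)=\frac{\Gamma(k)\Gamma(k+v+v')}{\Gamma(k+v)\Gamma(k+v')}.$$
 If $v,v'\in(0,1)$, every term of the series is positive, so its sum is at least $1+vv'/k$.
- *Kershaw (1983), in a special case.* For $k>\frac34$, we have $\Gamma(k+\frac14)/\Gamma(k)\ge(k-\frac38)^{1/4}$.

## B Technical Details

### B.1 Bounds on $\rho$ and $\kappa$

Let $q\ge3$ and $p=(q-1)/2$. Gauss's formula gives $1/\rho={}_2F_1(-\frac14,-\frac14;p;1)\ge1+1/(16p)$. Euler's product for the gamma function gives
$$\rho=\prod_{k\ge0}\Big\{1-\frac1{16(p+\frac14+k)^2}\Big\},\qquad \frac\rho\kappa=\prod_{k\ge0}\Big\{1-\frac1{4(p+\frac14+k)^2}\Big\}\le\rho^4 .$$
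Since $\sum_k(p+\frac14+k)^{-2}\le1/(p-\frac14)$, we conclude that
$$\frac1{16p+1}\le\delta\le\frac1{16p-4},\qquad \kappa\ge\rho^{-3}\ge1+3\delta,\qquad B_0\ge4\delta. \tag{18}$$
The first pair of inequalities is (3).

### B.2 The last inequality in Lemma 2

Jensen's inequality and $\mathrm E(T\mid x)=p+\frac12-X$ give
$$\rho+B\le\frac{\Gamma(p-\frac14)}{\Gamma(p)}\big(p+\tfrac12-X\big)^{1/4}. \tag{19}$$
Write $J=\eta B_0-B/2$. We must show that $J\ge\delta\chi(X)/2$ for $0\le X\le p$. Since $\chi$ is convex, a linear lower bound on $J$ need only be checked at the endpoints of an interval.

*The case $p\ge2$.* By Kershaw's inequality, the gamma ratio in (19) is at most $\kappa(p+\frac18)^{-1/4}$, and it is also at most $(p-\frac58)^{-1/4}$. Using $v^{1/4}\le1+(v-1)/4$ and (18), we obtain two linear bounds:
$$J\ge J_1=B_0\Big(\frac12-\frac Xp\Big)+\frac{\kappa(X-\frac38)}{8p+1},\qquad J\ge J_2=\delta\Big(\frac72-\frac{4X}p\Big)+\frac{X-\frac98}{8p-5}.$$
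We use $J_1$ on $[0,p/2]$ and $J_2$ on $[p/2,p]$. By (18),
$$\begin{aligned}J_1(0)&\ge\tfrac12(\kappa-\rho)-\tfrac34\delta\kappa\ge2\delta-\tfrac34\delta(1+3\delta)\ge\delta,\\ J_1(p/2)&\ge\delta\,\frac{(4p-3)(4p-1)}{16p+2}\ge\delta\big(p-\tfrac98\big),\\ J_2(p/2)&=\tfrac32\delta+\frac{4p-9}{8(8p-5)}\ge\delta\big(p-\tfrac98\big),\\ J_2(p)&=-\tfrac12\delta+\frac{8p-9}{8(8p-5)}\ge\delta\big(2p-\tfrac{11}4\big).\end{aligned}$$
The third line uses $1/(8p-5)\ge2\delta$ when $p\ge\frac52$, and $\delta\ge\frac1{33}$ when $p=2$. The values of $\chi/2$ at $0$, $p/2$ and $p$ are $\frac12$, $\frac5{16}+\frac p8$ and $\frac5{16}+\frac p4$. For $p\ge2$, the four bounds are at least $\delta$ times the corresponding values.

*The case $p=\frac32$.* Here $\rho>0.9531$, $\delta<0.0469$, $B_0>0.2056$ and $\Gamma(\frac54)/\Gamma(\frac32)<1.0228$. The tangent line at $v=0.9$ gives $v^{1/4}\le0.7306+0.2706v$. Substitution in (19) yields $J\ge0.0317+0.0013X$. At $X=0$ and $X=\frac32$, this is at least $0.0317$ and $0.0336$, respectively. The corresponding values of $\delta\chi/2$ are less than $0.0235$ and $0.0323$. $\square$

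### B.3 Proof of Lemma 3

#### B.3.1 Bounding $V$

Let $z_1=x_1/(1+x_1)$. If $s\le p$, then $V=pz$. If $s>p$, then $z_1=d/s$, and
$$V=d-W\ \text{ for }z\le z_1,\qquad V=d+p(z-z_1)\ \text{ for }z\ge z_1.$$
We claim that, in all cases,
$$V(V-d)\le pX. \tag{20}$$
There are three cases.

- If $s\le p$, the claim follows from $X\ge pz^2$.
- If $s>p$ and $z\ge z_1$, it follows from $X=sz(z-z_1)$ and $V\le sz$.
- If $z<z_1$, then $V-d=X/x<0$, and $V\ge d-(s\bar z-p)=sz\ge px$.

Integration by parts gives $\mathrm E_tX=t$. So (20) and Jensen's inequality imply that $N_t\le n_t$.

For $x>x_1$, (20) gives $V\le n_{3/4}\max\{1,4X/3\}^{1/2}$. We also have $V\le px$ there, because $d=px_1$ and $z-z_1\le x-x_1$. Hence
$$V\le(px)^{1/4}n_{3/4}^{3/4}\max\{1,4X/3\}^{3/8}\le2c_1x^{1/4}\chi(X),$$
which is part 1.

#### B.3.2 Two differential equations

Fix $t$, and regard $j=\mathrm E_tW$ and $e=s\mathrm E_tz-t$ as functions of $s$. Since $W=s\bar z-p+X$, we have $e+j=s-p$. The identity $\mathrm E_tX=t$ reads $s\mathrm E_tz^2=(s-p)\mathrm E_tz+t$, and therefore
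$$s^2\mathrm{Var}_tz=ej+2tj+t(p-t). \tag{21}$$
Let a dot denote $s\,\mathrm d/\mathrm ds$. Since $\mathrm d(\mathrm E_tz)/\mathrm ds=\mathrm{Var}_tz$, we obtain
$$\dot e=t(p+1-t)+2tj+e+ej,\qquad \dot{j}=(1-t)(p-t)+(1-2t)j-ej. \tag{22}$$
For $s\le p$ we have $W<0$, so $j<0$. For $s\ge p$ we have $W<d$, so $e>0$.

We repeatedly use the following barrier principle. If a continuously differentiable function on $[p,\infty)$ is negative at $p$, and has a negative derivative at each of its zeros, then it is negative throughout. Each function to which we apply the principle is negative at $s=p$, where $j<0$.

*The case $t=\frac12$.* Put $k=(q-2)/4$. Then (21) and (22) become
$$\Upsilon=1+k+j(e+1),\qquad \dot j=k-ej,\qquad \dot e=k+\tfrac12+j+e+ej .$$
If $j\le0$, then $\Upsilon\le1+k$, since $e+1>0$. For $s\ge p$, we apply the barrier principle three times.

- Where $j=e$, we have $\dot j<k<\dot e$. So $j<e$.
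- Where $j=\sqrt k$, we have $ej>k$, and hence $\dot j<0$. So $j<\sqrt k$.
- Where $ej=L:=3k+1$, we have $0<j<\sqrt k$, and
$$j\,(ej)^{\boldsymbol\cdot}=j^2\big(k+\tfrac12+j+L\big)+Lj-L(L-k)<-2k(\sqrt k-1)^2-\big(\tfrac32k-\sqrt k+1\big)<0.$$
 So $ej<3k+1$.

It follows that $\Upsilon\le2+4k+\sqrt k=q+\frac12\sqrt{q-2}\le1.18q$. This is part 3.

*The case $t=\frac14$.* Put $P=p-\frac14$ and $h=2\sqrt2\,P^{3/2}/(P+1)$. Then (22) becomes
$$\dot e=\tfrac14(P+1)+\tfrac12j+e+ej,\qquad \dot j=\tfrac34P+\tfrac12j-ej .$$
For $s\ge p$, we again apply the barrier principle three times.

- Where $j_+^2=he$, we have $j>0$, and
$$(j^2-he)^{\boldsymbol\cdot}<\tfrac32Pj-j^3-P^{3/2}/\sqrt2\le0.$$
 So $j_+^2<he$.
- Where $j=\sqrt{2P}$, we have $ej>j^3/h=P+1$, and hence $\dot j<\sqrt{P/2}-P/4-1<0$. So $j<\sqrt{2P}$.
- Where $dj=L:=4P+3=2q$, we have $0<j<\sqrt{2P}$. Using $\dot d=p+d$, $e=d-j$ and $p\le L/4$,
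$$j\,(dj)^{\boldsymbol\cdot}=j^2(p+L)+\tfrac32Lj-L\big(L-\tfrac34P\big)\le L\big(\tfrac32\sqrt{2P}-\tfrac34P-3\big)<0.$$
 So $dj<2q$.

Thus, for $t=\frac14$ and all $s\ge0$,
$$j_+\le d\qquad\text{and}\qquad d\,j_+\le2q. \tag{23}$$

#### B.3.3 Bounding $\Lambda$

If $s>p$, then $V+W$ is nondecreasing and equals $d$ at $z=0$. Hence $N_t\ge d-\mathrm E_tW$. In particular, $N_{1/4}\ge d-j_+$, with $j$ as in (23). This last bound is trivial when $s\le p$. Since $n_t=d+pt/n_t$ and $j_+\le d\le n_t$, we obtain
$$n_t(N_t-N_{1/4})\le pt+n_tj_+\le2pt+2q,\qquad t\in\{\tfrac12,\tfrac34\}. \tag{24}$$

It remains to bound $\mathrm Ex^{1/4}$. Put $s^*=\max\{s,p\}$ and $Y=s^*\bar z/p$, so that $px=s^*z/Y$.

If $s\le p$, then $\mathrm E(s^*z)=N_{1/2}$. If $s>p$, then $\mathrm E(s^*z)=d-\mathrm EW+\frac12\le N_{1/2}+\frac12$. Since $N_{1/2}\le n_{3/4}$ and $n_{3/4}>1$, in both cases
$$\mathrm E(s^*z)\le\tfrac32n_{3/4}.$$

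The density of $Y$ on $(0,s^*/p)$ is proportional to
$$v^{p-3/2}\,e^{-(sp/s^*)v}\,(1-pv/s^*)^{-1/2}.$$
Its ratio to $e^{-3v/2}$ is nondecreasing on $(0,1)$. Therefore, for $0<v\le1$,
$$\Pr(Y\le v)\le\Pr(Y\le v\mid Y<1)\le\frac{1-e^{-3v/2}}{1-e^{-3/2}}\le2v.$$
So $Y$ is stochastically larger than a uniform variable on $(0,\frac12)$, and $\mathrm EY^{-1/3}\le\frac32\,2^{1/3}$. By Hölder's inequality,
$$\mathrm E(px)^{1/4}\le\{\mathrm E(s^*z)\}^{1/4}\,\{\mathrm EY^{-1/3}\}^{3/4}\le\tfrac32\,2^{1/4}\,n_{3/4}^{1/4}.$$
Thus $c_1\mathrm Ex^{1/4}\le0.9\,n_{3/4}$.

Finally, $N_t$ is nondecreasing in $t$, and $N_{1/2}\le n_{1/2}$. So (24) gives
$$\Lambda(s)\le0.9\big(2q+\tfrac32p\big)+(2q+p)=4.975q-1.175.$$
This is part 2. $\square$

## References

ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, **6** 170–176.

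BRASCAMP, H. J. and LIEB, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, **22** 366–389.

CHEN, M.-F. and WANG, F.-Y. (1997). Estimation of spectral gap for elliptic operators. *Transactions of the American Mathematical Society*, **349** 1239–1267.

DAVIS, B. and HOBERT, J. P. (2020). On the convergence complexity of Gibbs samplers for a family of simple Bayesian random effects models. arXiv:2004.14330.

DE LA CRUZ, R. and HUMENIY, N. (2026). Geometric ergodicity of the block Gibbs sampler for Bayesian linear mixed models with scale mixtures of normal random effects. arXiv:2611.05600.

DIACONIS, P., KHARE, K. and SALOFF-COSTE, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science*, **23** 151–178.

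GELMAN, A. (2006). Prior distributions for variance parameters in hierarchical models. *Bayesian Analysis*, **1** 515–533.

GRUNEWALD, N., OTTO, F., VILLANI, C. and WESTDICKENBERG, M. G. (2009). A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **45** 302–351.

HOBERT, J. P. and CASELLA, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. *Journal of the American Statistical Association*, **91** 1461–1473.

JONES, G. L. and HOBERT, J. P. (2004). Sufficient burn-in for Gibbs samplers for a hierarchical random effects model. *The Annals of Statistics*, **32** 784–817.

KERSHAW, D. (1983). Some extensions of W. Gautschi's inequalities for the gamma function. *Mathematics of Computation*, **41** 607–611.

LIU, J. S., WONG, W. H. and KONG, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, **81** 27–40.

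LUND, R. B. and TWEEDIE, R. L. (1996). Geometric convergence rates for stochastically ordered Markov chains. *Mathematics of Operations Research*, **21** 182–194.

ROBERTS, G. O. and SAHU, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *Journal of the Royal Statistical Society, Series B*, **59** 291–317.

ROBERTS, G. O. and TWEEDIE, R. L. (2001). Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *Journal of Applied Probability*, **38A** 37–41.

ROMÁN, J. C. and HOBERT, J. P. (2012). Convergence analysis of the Gibbs sampler for Bayesian general linear mixed models with improper priors. *The Annals of Statistics*, **40** 2823–2849.

ROSENTHAL, J. S. (1995). Rates of convergence for Gibbs sampling for variance component models. *The Annals of Statistics*, **23** 740–761.

TAN, A. and HOBERT, J. P. (2009). Block Gibbs sampling for Bayesian random effects models with improper priors: Convergence and regeneration. *Journal of Computational and Graphical Statistics*, **18** 861–878. (Result numbers refer to the version of May 2008.)

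VAN DYK, D. A. and MENG, X.-L. (2001). The art of data augmentation (with discussion). *Journal of Computational and Graphical Statistics*, **10** 1–50.
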